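# ONE SWITCH OR MANY: THE FIXED-SCALE PATH FROM CLASS MEANS TO MARGINS IN WIDTH-ONE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hidden unit optimized at fixed output scale maximizes the class-mean gap as the scale vanishes and the worst-case gap as it diverges. For the activation $t+a\sin t$ on inner-versus-outer intervals, Anonymous (2027) proved this under attainment and compactness assumptions, and left open both a converse and the uniqueness of the placement switch. We remove the two assumptions for every $a>1$ and every balanced distribution that charges all three intervals. For uniform data we prove the converse: the small-scale minimizer is unplaced exactly when $a<a_c=5.2366\ldots$. Uniqueness depends on the data. For uniform data and sufficiently fine symmetric grids, with $a$ sufficiently close to one, the global minimizer switches exactly once over all scales. For every $a>1$, other samples on the same intervals satisfy all the original hypotheses and switch arbitrarily often. No proof uses a computer-assisted certificate.

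## 1 INTRODUCTION

Output scale decides which hidden feature logistic loss prefers. Anonymous (2027), hereafter *the source*, studies this effect in the network $w_2f_a(w_1x+b_1)+b_2$, where $f_a(t)=t+a\sin t$. The task is to separate an inner interval from two outer ones. A feature is *placed* if some threshold on it separates the classes.

The source's Theorem 1 describes both ends of the path of fixed-scale minimizers. It assumes that the class-mean gap attains its maximum and that minimizers stay in a compact set as the scale vanishes. If the features selected in that limit have negative worst-case gap, and a positive maximal gap is attained, the path starts unplaced and ends placed. The source leaves three questions: whether compactness holds, whether the criterion has a converse, and whether the crossing is unique. The last matters because its training predictions refer to a single threshold.

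- Compactness is equivalent to attainment, and the switch needs neither.
- For uniform data the criterion is necessary and sufficient, with an explicit critical activation value.
- Near the monotone boundary $a=1$, uniform data give exactly one crossing.
- The hypotheses of the original theorem put no bound on the number of crossings, at any $a>1$.

## 2 SETTING AND ELEMENTARY BOUNDS

We multiply the source's inputs by $5/2$, a change absorbed by the input weight. The windows become
$$I=[-2,2],\qquad O_-=[-5,-3],\qquad O_+=[3,5].$$
Put $O=O_-\cup O_+$ and $W=I\cup O$. The label is $y=-1$ on $I$ and $y=1$ on $O$. A *data law* is a probability measure $\mu$ on $W$ with $\mu(I)=1/2$ and $c_\mu=\min_\pm\mu(O_\pm)>0$. It may be the empirical law of a sample. The uniform law is $\mu_0$.

Fix $a>1$ and write $f(t)=t-a\sin t=f_a(\pi+t)-\pi$. Up to additive constants, the features are
$$u_\theta(x)=wx-a\sin(wx+\beta),\qquad \theta=(w,\beta)\in\mathbb R\times\mathbb R/2\pi\mathbb Z.$$
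This family is closed under negation, so we take the output weight $s$ positive. Reflection of the input sends $w$ to $-w$. With $\ell(t)=\log(1+e^t)$ and $\sigma=\ell'$, define
$$\mathcal L(z)=\mathbb E\,\ell(-yz),\qquad \mathcal L^*(\theta;s)=\min_b\mathcal L(su_\theta+b).$$
A *minimizer at scale $s$* is a global minimizer of $\mathcal L^*(\cdot;s)$. The mean gap and worst-case gap of a function $u$ are
$$M=\mathbb E_Ou-\mathbb E_Iu,\qquad G=\min_{O\cap\operatorname{supp}\mu}u-\max_{I\cap\operatorname{supp}\mu}u.$$
Placement means $G>0$. We write $G_W$ for the gap over the full windows. The *selected set* $\mathcal S$ consists of the maximizers of $M$ with least variance. It is empty if $M$ has no maximizer.

Two facts come from the source. First, let $\gamma=\arccos(1/a)$. Successive maxima of $f$, and successive minima, differ by $2\pi$. Hence
$$f(t)-f(t')\le D:=2(\tan\gamma-\gamma)\qquad(t<t'),\tag{1}$$
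with equality only at $(-\gamma,\gamma)$ and its shifts by a common period. Second, balance gives
$$\mathcal L^*=\log2-\frac s4M+\Omega,\qquad \Omega=\min_b\mathbb E\log\cosh\frac{su+b}2\le\frac{s^2}8\operatorname{Var}u.\tag{2}$$
The last inequality has error $O(s^4)$, uniformly over bounded features (the source's Lemma 4).

**Lemma 1 (Existence).** *For every data law, $G\le2a-|w|$, and $\Gamma=\max_\theta G$ is attained and positive. Minimizers exist at every scale and satisfy*
$$0<|w|\le2a+\frac{\log2}{c_\mu s}.$$
*If $s_j\to s>0$ and data laws $\mu_j$ converge weakly to $\mu$, limit points of the corresponding minimizers are minimizers for $(\mu,s)$.*

*Proof.* For $w\ge0$,
$$u(x')-u(x)\ge|w|-2a\qquad(x\in O_-,\ x'\in I).\tag{3}$$
For $w<0$, use $O_+$. This bounds $G$. Since $\ell(-t)+\ell(t')\ge t'-t$, it also gives $\mathcal L^*\ge c_\mu s(|w|-2a)$. For small $w>0$, the feature
$$f(\gamma+wx)=f(\gamma)+\tfrac12w^2x^2\tan\gamma+O(w^3)$$
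is placed, and by (2) its loss is below $\log2$. Compactness and continuity give the remaining claims. □

## 3 THE DICHOTOMY WITHOUT COMPACTNESS

**Theorem 1 (Unconditional selection).** *Let $a>1$ and let $\mu$ be any data law.*

1. *If $M$ attains its maximum, the minimizers at all scales lie in one compact set, and their limit points as $s\to0$ lie in $\mathcal S$. Otherwise minimizers satisfy $|w|\to\infty$ as $s\to0$.*
2. *If $G<0$ on $\mathcal S$, including when $\mathcal S$ is empty, every minimizer has $G<0$ for all small $s$. If $\mathcal S$ is nonempty and $G>0$ on it, every minimizer is placed for all small $s$.*
3. *As $s\to\infty$, minimizers stay in a compact set and their gaps tend to $\Gamma>0$.*

The proof is in Appendix A. Both alternatives in part 1 occur in the source's experiments. On a symmetric rational grid, such as its 800-point objective, $M$ is periodic and attains its maximum. The assumed compactness therefore holds.

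For independent draws from the two uniform class distributions, the sample means differ almost surely. The linear part of $u_\theta$ then makes $M$ unbounded, so the original theorem does not apply. Theorem 1 still gives a switch for every $a>1$, provided both outer windows are sampled.

For uniform data we can decide every case, including a selected gap of zero. Let $\omega=0.71691\ldots$ be the unique root in $(0,2\pi/5)$ of
$$\cot\omega+\tfrac32\cot\tfrac{3\omega}2+\tfrac52\cot\tfrac{5\omega}2=\frac1\omega,
\qquad\text{and put}\quad a_c=\frac{5\omega}{\cos2\omega-\cos3\omega}=5.2366\ldots\tag{4}$$

**Theorem 2 (Converse).** *For $\mu_0$ and $a>1$, the following are equivalent:*

1. *All minimizers are unplaced at sufficiently small scales and placed at sufficiently large scales.*
2. *Every selected point has $G<0$.*
3. *$a<a_c$.*

*For $a\ge a_c$, all minimizers are placed at sufficiently small scales.*

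Appendix B gives the proof. For comparison, the source's analytic switch bracket requires $a$ below about $2.51$.

## 4 A DUAL CERTIFICATE AND THE UNIQUE CROSSING

**Theorem 3 (Exactly one switch).** *There are $\varepsilon_0>0$ and a weak neighborhood $\mathcal N$ of $\mu_0$ with the following property. Let $0<\varepsilon=a-1<\varepsilon_0$. Let $\mu\in\mathcal N$ be a symmetric data law whose support contains the six window endpoints. Then there is $s_c>0$ such that every minimizer satisfies*
$$G<0\quad\text{if }0<s<s_c,\qquad G>0\quad\text{if }s>s_c.$$
*Near $s_c$ the minimizer is unique up to reflection and analytic in $s$, with $dG/ds>0$. For $\mu_0$, there is $A^*>0$ such that $s_c=A^*\varepsilon^{-3/2}(1+O(\varepsilon))$.*

The source proves this scaling for a locally continued branch. It identifies that branch with the global threshold by separate certificates at individual values of $a$. Theorem 3 concerns the global minimizer, at all scales, for an interval of activation values.

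We use the source's coordinates $w=\sqrt\varepsilon\,p$, $\beta=\sqrt\varepsilon\,q$ and $A=s\varepsilon^{3/2}$. The function $\varepsilon^{-3/2}f(\sqrt\varepsilon\,t)$ is analytic in $(\varepsilon,t)$ and equals $h(t)=t^3/6-t$ at $\varepsilon=0$. The *cubic problem* minimizes $\mathcal L(z)$ over
$$z(x)=Ah(px+q)+b$$
at fixed $A>0$. For $p>0$, fixing $A$ fixes the drop $4\sqrt2A/3$ between the two turning points. This yields a certificate of global optimality.

**Proposition 1 (Critical points with nonnegative gap are global).** *Let $\mu$ have at least four support points. Let $z$ be a critical point of the cubic problem with $p>0$, $G(z)\ge0$ and turning points $x_-<x_+$. Then $\mathcal L(\zeta)>\mathcal L(z)$ for every other polynomial $\zeta$ of degree at most three satisfying*
$$\zeta(x_-)-\zeta(x_+)\le z(x_-)-z(x_+).\tag{5}$$
*In particular, $z$ is the unique minimizer over $p\ge0$. Its Hessian in $(p,q,b)$ is positive definite.*

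*Proof.* Put $\Lambda(P)=\mathbb E[y\sigma(-yz)P]$. Criticality says that $\Lambda$ vanishes on $1$, $z'$ and $xz'$. These span a hyperplane in the space of polynomials of degree at most three. The functional $P\mapsto P(x_-)-P(x_+)$ vanishes on the same hyperplane. Thus, on that space,
$$\Lambda(P)=\lambda\,[P(x_-)-P(x_+)].$$
Since $G\ge0$, some $m$ has $y(z-m)\ge0$ on the support, with equality at no more than three points. Hence $\Lambda(z)=\Lambda(z-m)>0$ and $\lambda>0$. Strict convexity and (5) give
$$\mathcal L(\zeta)>\mathcal L(z)-\Lambda(\zeta-z)\ge\mathcal L(z).$$
Every line through $z$ in parameter space has the form $z(x+t\xi(x))+tc$ with $\xi$ affine. The second derivative of the loss along it is
$$\mathbb E[\sigma'(z)(\xi z'+c)^2]+\lambda z''(x_+)\,[\xi(x_-)^2+\xi(x_+)^2],$$
which is positive unless $\xi=0$ and $c=0$. □

Proposition 1 applies to the 800-point objective. The zero-gap critical point enclosed in the source is therefore a global minimizer. This conclusion no longer needs the outer-exclusion search, which the source reports as not independently checked.

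**Proposition 2 (Every crossing is upward).** *For $\mu_0$, let $z$ be a critical point of the cubic problem with $p>0$ and $G(z)=0$. Its minimum on $O$ is attained only at $-3$ and its maximum on $I$ only at $2$, with $z'\ne0$ at both. Along the critical branch through $z$, $dG/dA>0$.*

Uniformity lets us integrate the stationarity equations exactly. The resulting endpoint identities confine $z$ to a small region and fix the signs in the linearized equations (Appendix C). Appendix D excludes all other sine features and proves Theorem 3.

Table 1: The questions left by the source's selection theorem.

| Question | Source | This paper |
|---|---|---|
| Small-scale compactness | Assumed | Equivalent to attainment; not needed for a switch |
| Converse | Open | Exact for uniform data, at every $a>1$ |
| Unique crossing under its hypotheses | Open | False at every $a>1$ |
| Unique crossing for uniform data or fine grids | Numerical scans; certificates on bounded ranges of scales | Proved over all scales, for $a$ near $1$ |

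## 5 WHERE UNIQUENESS FAILS

Theorem 3 needs a condition on how mass is spread within the windows.

**Theorem 4 (Arbitrarily many switches).** *For every $a>1$ and $N\ge1$, there is a finite balanced symmetric sample in $W$, with repetitions allowed, that has the following properties.*

1. *It contains the six window endpoints and satisfies every hypothesis of the source's Theorem 1.*
2. *There are scales $s_1<\dots<s_N$ such that every minimizer at $s_j$ has $(-1)^jG>0$ and $(-1)^jG_W>0$.*

Increasing the output scale can thus destroy a correct placement any prescribed number of times. The construction starts from three points whose best feature lies on the placement boundary of the full windows. We add outer points on alternating sides, each much rarer than the last. Each matters only at a larger scale, where it pulls the minimizer back across the boundary (Appendix E).

## 6 RELATED WORK

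The closest work is Anonymous (2027). The model, the expansion (2), the two limiting comparisons and the cubic coordinates are taken from it. Large-scale margin selection for linear predictors is due to Rosset et al. (2003), and Ji et al. (2020) relate that path to gradient descent. For support vector machines, Hastie et al. (2004) compute the whole path. Carmichael & Marron (2017) give thresholds for its mean-difference and hard-margin regimes. These results do not count changes of separation along a nonlinear path.

Regularization paths can have exponentially many pieces (Gärtner et al., 2012; Mairal & Yu, 2012). Our induction shares with Mairal and Yu the idea of adding a small component that matters only late in the path. Theorem 4 concerns repeated loss of separation by a global minimizer with two hidden parameters.

Using the residual as a dual certificate is standard for convex formulations of wide networks (Bach, 2017; Pilanci & Ergen, 2020; Bartan & Pilanci, 2021). Proposition 1 uses a two-point identity to make it exact for one unit. Ibragimov et al. (2026) classify critical points of cubic networks fitting affine targets. Drabik et al. (2026) prove global optimality of positive-margin stationary points for weakly regularized univariate ReLU networks with a skip connection. Here the width is fixed at one, and the transition occurs at finite scale.

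## 7 METHODOLOGY AND LIMITATIONS

The decimals in the proofs come from evaluating elementary functions and solving the monotone equation (4). No step relies on the source's numerical certificates.

The constant $\varepsilon_0$ and the neighborhood $\mathcal N$ are not explicit. We therefore do not claim that Theorem 3 covers the source's experimental values $a=1.30$–$1.65$ or its particular grid. For uniform data, uniqueness throughout $1<a<a_c$ remains open. The samples of Theorem 4 have very uneven multiplicities. All results concern width-one sine networks and their cubic limit, and none concerns training dynamics.

## A SELECTION AT THE TWO ENDS OF THE PATH

*Proof of Theorem 1.* Suppose $\theta_0$ maximizes $M$, and let $\theta$ be a minimizer at a scale $s\le1$. By (2), $\Omega(\theta)\le\Omega(\theta_0)$. If $|w|>2a$, then (3) shows that, for any bias, $|su_\theta+b|\ge s(|w|-2a)/2$ throughout some window. Therefore
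$$c_\mu\log\cosh\frac{s(|w|-2a)}4\le\frac{s^2}8\operatorname{Var}u_{\theta_0}.$$
The argument of $\log\cosh$ is thus bounded. On a bounded range $\log\cosh t\ge ct^2$ for some $c>0$, so $|w|$ is bounded independently of $s\le1$. Lemma 1 covers $s\ge1$.

Now drop the attainment assumption and suppose that minimizers $\theta_j$ converge to $\bar\theta$ while $s_j\to0$. For any fixed $\theta$, (2) gives
$$M(\theta)-M(\theta_j)\le\frac{s_j}2\left(\operatorname{Var}u_\theta-\operatorname{Var}u_{\theta_j}\right)+O(s_j^3).$$
Hence $\bar\theta$ maximizes $M$. If $\theta$ also maximizes $M$, the left side is nonnegative, and division by $s_j$ gives $\operatorname{Var}u_{\bar\theta}\le\operatorname{Var}u_\theta$. Thus $\bar\theta\in\mathcal S$. If $M$ has no maximizer, there are no limit points, so $|w|\to\infty$. This proves part 1. Part 2 follows from continuity and $G\le2a-|w|$.

For part 3, Lemma 1 gives compactness. A maximizer of $G$ with centered bias has loss at most $\ell(-s\Gamma/2)$. Suppose minimizers $\theta_j\to\bar\theta$, with $s_j\to\infty$ and $G(\bar\theta)<g<\Gamma$ for some $g>0$. There are sets $U\subset O$ and $U'\subset I$ of positive mass such that $u_{\theta_j}(x)-u_{\theta_j}(x')<g$ on $U\times U'$ for large $j$. For any bias, $yz\le s_jg/2$ throughout one of these sets. The loss is then at least $c\,\ell(-s_jg/2)$ for a fixed $c>0$, contradicting the upper bound. □

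## B THE CRITICAL ACTIVATION VALUE

*Proof of Theorem 2.* For $\mu_0$, integration gives $M=aB(w)\sin\beta$, where
$$B(w)=2\,\frac{\sin w}w\,\sin\frac{3w}2\,\sin\frac{5w}2.$$
On $(0,2\pi/5)$ we have $B>0$ and $(\log B)''<0$, and $B$ vanishes at both ends. Its maximizer there is therefore unique and nondegenerate, and is given by (4). For $w\ge2\pi/5$,
$$|B(w)|\le\frac{2\sin(2\pi/5)}{2\pi/5}<1.52<B(\pi/4).$$
Since $B$ is even, $\mathcal S=\{(\pm\omega,\pi/2)\}$. By symmetry we consider $u=\omega x-a\cos\omega x$.

This function satisfies $u(x)>u(-x)$ for $x>0$. It is increasing on $[0,2]$ and strictly concave on $O_-$. Hence
$$G=\min_{k\in\{3,5\}}[u(-k)-u(2)]=\min_{k\in\{3,5\}}[a(\cos2\omega-\cos k\omega)-(k+2)\omega].$$
Both terms increase with $a$. The first vanishes at $a_c$ and the second at $4.825\ldots<a_c$. Thus $G$ has the sign of $a-a_c$, and Theorem 1 settles every $a\ne a_c$.

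Let $a=a_c$. Near the selected point $G=u(-3)-u(2)$, and at that point
$$\partial_\beta G=-a(\sin3\omega+\sin2\omega)<0,\qquad \partial_wG=-5+a(3\sin3\omega-2\sin2\omega)=-2.23\ldots$$
Write the optimal bias as $sc$. Its equation $s^{-1}\mathbb E\tanh(s(u+c)/2)=0$ is analytic and nondegenerate at $s=0$. Therefore
$$\tfrac4s(\mathcal L^*-\log2)=-M+\tfrac s2\operatorname{Var}u+O(s^3)$$
is analytic there. By Theorem 1 and the implicit function theorem, the minimizer with $w>0$ follows an analytic curve satisfying
$$\theta'(0)=-\tfrac12(-\nabla^2M)^{-1}\nabla\operatorname{Var}u.$$
The matrix $-\nabla^2M$ is diagonal and positive definite.

Put $\chi(w)=\mathbb E\cos wx=(\sin2w-\sin3w+\sin5w)/(4w)$. Then
$$\partial_\beta\operatorname{Var}u=-2a\omega\chi'(\omega),\qquad \partial_w\operatorname{Var}u=\tfrac{53}3\omega+a^2[\chi'(2\omega)-2\chi(\omega)\chi'(\omega)].$$
Both are positive, since $\chi(\omega)=-0.095\ldots$, $\chi'(\omega)=-0.773\ldots$ and $\chi'(2\omega)=0.186\ldots$. So $w$ and $\beta$ initially decrease, and $dG/ds>0$ at $s=0$. The minimizers are placed for small $s>0$. □

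## C TRANSVERSALITY IN THE CUBIC LIMIT

We prove Proposition 2. Put $F(x)=\ell(-yz(x))$ and $\rho(x)=\sigma(-yz(x))$, so that $F'=-y\rho z'$. Subscripts on $z$, $F$ and $\rho$ denote evaluation. Criticality reads
$$\int_I\rho=\int_O\rho,\qquad \int_W\eta F'=0\quad\text{for every affine }\eta.\tag{6}$$
Set $\Delta_-=F_{-3}-F_{-5}$, $\Delta_0=F_2-F_{-2}$ and $\Delta_+=F_3-F_5$. Taking $\eta=1$ gives
$$\Delta_+=\Delta_-+\Delta_0.\tag{7}$$
We often use $\sigma(t-d)\ge e^{-d}\sigma(t)$ for $d\ge0$.

### C.1 The active pair

Let $m=\min_Oz=\max_Iz$. The cubic $z-m$ has one simple root in each of $(-\infty,-5]$, $[-3,-2]$ and $[2,3]$. In particular $z'>0$ on $O_+$, so $\Delta_+>0$. Some root lies in $O$ and another in $I$. This leaves four possible pairs, and we exclude three.

**Roots $-5$ and $-2$.** Here $\Delta_-\le0$ and $\Delta_0\le0$, contradicting (7).

**Roots $3$ and $-2$.** Write $z=m+c(x+k)(x+2)(x-3)$, with $c>0$ and $k\ge5$. Again $\Delta_0\le0$. If $k<43$, then
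$$z_{-5}-z_{-3}=c(18k-102)<c(14k+70)=z_5-z_3.$$
Since $z_{-3}>z_3$, this gives $\Delta_-<\Delta_+$, contradicting (7). If $k\ge43$, consider
$$xz'/c=k(2x^2-x)+3x^3-2x^2-6x.$$
It is at most $10k+4$ on $I$, and at least $\min(15k,\,21k-395)>10k+4$ on $O$. This contradicts (6).

**Roots $-5$ and $2$.** Write $z=m+\delta C+\delta'Q$ with $\delta,\delta'\ge0$, where
$$C=\tfrac1{12}(x+5)(x+3)(x-2),\qquad Q=(x+5)(x^2-4).$$
Both polynomials are nonnegative on $O$ and nonpositive on $I$. Since $\Delta_-\le0$, we have $0<\Delta_+\le\Delta_0=\ell(m)-\ell(m-\delta)$. In particular $\delta>0$. Define
$$J=\frac1{\Delta_0}\int_I(F_{-2}-F),\qquad Y=\int_{O_-}(F_{-5}-F).$$
Taking $\eta=x-4$ in (6) and integrating by parts gives
$$0=(J-2)\Delta_0+7(\Delta_0-\Delta_+)+Y-\int_{O_+}(x-4)\rho z'.\tag{8}$$
On $O_+$, the mean of $x-4$ is $1/8$ under the weight $C'$ and $2/15$ under $Q'$. Since $\rho$ decreases there, the last integral is at most $\frac2{15}\Delta_+$.

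To bound $J$, let $\phi(v)=[\ell(m-\delta)-\ell(m-\delta v)]/\Delta_0$. This function is concave and increasing, with
$$\phi(0)=-1,\qquad\phi(1)=0,\qquad\phi(2)\ge e^{-\delta},\qquad\phi(3)\ge e^{-\delta}+e^{-2\delta}.$$
On $I$, the function $v=-C$ is concave and takes values in $[0,3]$. Moreover,
$$\int_I(v-1)=\tfrac{10}3,\qquad\int_I(v-2)_+=\tfrac23,\qquad\int_I(1-v)_+\le\tfrac14.\tag{9}$$
Here we use $v-2=(6+x)(1-x^2)/12$, together with $v\ge1$ on $[-2,1]$ and $v\ge2(2-x)$ on $[1,2]$. Linear interpolation of $\phi$ now gives
$$J\ge\int_I\phi(v)\ge\tfrac{35}{12}e^{-\delta}+\tfrac23e^{-2\delta}-\tfrac14.$$
In particular $J+5>0$. Using $\Delta_0\ge\Delta_+$ in (8), we obtain
$$J+Y/\Delta_+\le32/15<2.14.\tag{10}$$

On $O_-$ we have $C\le0.51$ and $\int C=2/3$. Hence $Y\ge\frac23\delta e^{-0.51\delta}\sigma(-m)$. Also $\Delta_+\le\min\{e^{-m-4\delta},\delta\sigma(m)\}$, so
$$\frac{\Delta_+}{\sigma(-m)}\le e^{-4\delta}+\min\{e^{-m-4\delta},\delta e^m\}\le e^{-4\delta}+\sqrt\delta\,e^{-2\delta}.$$
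Therefore
$$\frac Y{\Delta_+}\ge\frac{2\delta e^{1.49\delta}}{3(e^{-2\delta}+\sqrt\delta)}.$$
For $\delta\ge1$ this exceeds $2.5$, while $J\ge-1/4$. That contradicts (10).

For $\delta\le1$ we have $e^{-2\delta}+\sqrt\delta\le1.2$. To check this, bound $\sqrt\delta$ by $\frac16+\frac32\delta$ on $[0,\frac14]$ and by $\frac38+\frac23\delta$ on $[\frac14,1]$, then use convexity. Thus
$$J+Y/\Delta_+\ge\tfrac{35}{12}e^{-\delta}+\tfrac23e^{-2\delta}-\tfrac14+\tfrac59\delta e^{1.49\delta}.$$
The right side is convex. At $\delta=1/2$ it exceeds $2.34$, and its derivative lies in $(-0.22,0)$. It therefore exceeds $2.23$ on $[0,1]$, again contradicting (10).

The roots must consequently be $-3$, $2$ and a point strictly below $-5$. This proves the first assertion of Proposition 2.

### C.2 Localization

We can now write $z=m+\delta P$, where
$$P=C-\frac\tau{42}(x+3)(x^2-4),\qquad\delta>0,\qquad0<\tau<\tfrac72.$$
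Put $n=z_{-2}=m-\delta$. Direct calculation gives the following values.

| $x$ | $-5$ | $-3$ | $-2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $P$ | $\tau$ | $0$ | $-1$ | $0$ | $4-\frac57\tau$ |
| $84P'$ | $98-82\tau$ | $-70-10\tau$ | $-91+8\tau$ | $245-40\tau$ | $434-82\tau$ |

In addition,
$$P(5)=20-4\tau,\qquad\int_{O_-}P=\tfrac23+\tfrac57\tau,\qquad\int_IP=-\tfrac{22}3+\tfrac{16}{21}\tau.$$
The polynomial $P$ is convex on $[-2,\infty)$. On $O_-\cup I$ it is nondecreasing in $\tau$. Inspecting $\tau=0$ and $\tau=1/2$ shows that $P\ge-2.51$ on $I$, that $P\ge-2.4$ on $I$ when $\tau\ge1/2$, and that $0\le P\le1$ on $O_-$ when $\tau\le1/2$.

**Lemma 2 (Location of a crossing).** *We have*
$$\tau<\tfrac38,\qquad\tfrac13<\delta<\tfrac12,\qquad-0.8<n<-0.5,\qquad1.1<z_3<2,\qquad z_5>5.7.$$

*Proof.* We first derive three inequalities. The interval $[z_3,m+4\delta]$ is shorter than $[m,z_{-5}]$ and starts to the right of $m$. Thus $F_3-\ell(-m-4\delta)\le\Delta_-$, and (7) gives $\Delta_0\le\ell(-m-4\delta)$. Exponentiating,
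$$\sigma(n)(e^\delta-1)\le e^{-n-5\delta}.\tag{11}$$
Next take $\eta=x-3$ in (6). The contribution of $O_+$ is negative, so
$$6(F_{-3}-F_{-5})+\int_{O_-}(F-F_{-5})+(F_2-F_{-2})+\int_I(F-F_{-2})\le0.$$
Convexity gives $F-F_{-5}\ge\rho_{-5}(z_{-5}-z)$ on $O_-$ and $F-F_{-2}\ge\rho_{-2}(z-z_{-2})$ on $I$. Substitution yields
$$(153\tau-14)\rho_{-5}\le(49-16\tau)\rho_{-2}.\tag{12}$$
Finally, $z'\ge\delta P'(3)$ on $O_+$, so (7) gives
$$P'(3)\int_{O_+}\rho\le\frac{\Delta_+}\delta\le\sigma(m)+\tau\sigma(-m).\tag{13}$$

**Step 1: $\tau<1/2$.** Suppose $\tau\ge1/2$. By (12), the ratio $\kappa=\rho_{-5}/\rho_{-2}$ is at most $1/(3\tau)$. Since $\rho_{-2}\le1-\rho_{-5}$, we have $e^{-z_{-5}}\le\kappa$. Hence $e^{-z_{-5}}=\rho_{-5}(1+e^{-z_{-5}})\le\rho_{-5}(1+\kappa)$, and (11) implies
$$\delta e^{(4-\tau)\delta}\le\kappa(1+\kappa).$$
It follows that $\tau\delta\le(1+\kappa)/3\le5/9$. Then $\delta e^{4\delta}\le\frac{10}9e^{5/9}$, so $\delta<0.4$. Divide the first equation of (6) by $\rho_{-2}$ and apply (13):
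$$2.28<4e^{-1.4\delta}\le\frac{2e^{\tau\delta}}{3\tau}+\frac{e^\delta+e^{\tau\delta}/3}{P'(3)}.$$
For $\tau\le1$, use $\delta<0.4$ and $P'(3)>4.19$. The right side is then below $1.63+0.48$. For $\tau\ge1$, use also $\tau\delta\le4/9$ and $P'(3)\ge1.75$. It is then below $1.05+1.16$. Both cases are contradictory.

**Step 2: $\delta<1/2$ and $n>-0.8$.** Write $\langle\cdot\rangle$ for the uniform average over $O_-\cup I$. By (6),
$$\langle\sigma(z)\rangle=\frac13+\frac16\int_{O_+}\rho.\tag{14}$$
We have $-\frac19\le\langle1+P\rangle\le\frac1{84}$ and $\langle(1+P)^2\rangle<\frac32$. The last average is convex in $\tau$, with values $1.31\ldots$ at $0$ and $1.36\ldots$ at $1/2$.

If $\delta\ge1/2$, then (11) forces $n<-0.8-2(\delta-\frac12)$. Otherwise
$$e^{n+5\delta}\sigma(n)(e^\delta-1)\ge e^{1.7}\sigma(-0.8)(e^{0.5}-1)>1.$$
Since $P\le1$ on $O_-\cup I$, failure of either claim in this step implies $z\le-0.8+d(1+P)$ there, with $d=\min(\delta,\frac12)$. Taylor's theorem and $|\sigma''|<0.1$ then give
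$$\langle\sigma(z)\rangle\le\sigma(-0.8)+\frac{\sigma'(-0.8)}{168}+0.05\cdot\frac14\cdot\frac32<0.331,$$
contradicting (14).

**Step 3: $n<-1/2$ and $\tau<3/8$.** Now $P'(3)>4.67$. Equations (13) and (14) give $\langle\sigma(z)\rangle<0.37<\sigma(-\frac12)$. Thus $z<-\frac12$ somewhere on $O_-\cup I$, and $m<-\frac12+2.51\delta<0.76$. A second application gives
$$\langle\sigma(z)\rangle<\frac13+\frac{0.841}{6\cdot4.67}<0.3634.$$
The tangent to $\sigma$ at $-\frac12$ lies below $\sigma$ on $(-\infty,\frac12]$. If $n\ge-\frac12$, then
$$\langle\sigma(z)\rangle\ge\langle\sigma(-\tfrac12+\delta(1+P))\rangle\ge\sigma(-\tfrac12)-\tfrac1{18}\sigma'(-\tfrac12)>0.3644,$$
a contradiction. Consequently $m<0$ and $z_{-5}+z_{-2}=2n+(1+\tau)\delta<0$. The latter means $\rho_{-5}>\rho_{-2}$, so (12) gives $\tau<63/169<3/8$.

**Step 4: the right window.** By (13), $\Delta_+\le\frac{11}{16}\delta$. If $\delta\le1/3$, however,
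$$\frac{\Delta_+}\delta=\int_{1+P(3)}^{1+P(5)}\sigma(-n-\delta t)\,dt\ge\int_5^{19}\sigma\!\left(\tfrac12-\tfrac t3\right)dt>0.8.$$
Thus $\delta>1/3$. It follows that $z_5\ge n+19.5\delta>5.7$. Also $n+4.73\delta\le z_3\le n+5\delta<2$. If $z_3\le1.1$, then $\delta<0.402$ and $\Delta_+<0.277$. This contradicts $\Delta_+\ge\ell(-1.1)-\ell(-5.7)>0.283$. □

### C.3 Signs in the linearized equations

Put $\eta_1=1$ and $\eta_2=x-\frac34$. Parametrize the nearby cubics of scale $e^tA$ by
$$e^t\,z(x+v_1\eta_1+v_2\eta_2)-v_3.$$
Let $H$ be the Hessian of $8\mathcal L$ in $v$, and let $g=\partial_t\nabla_v(8\mathcal L)$, both at zero. By Proposition 1, $H$ is positive definite. The critical branch has velocity $\dot v=-H^{-1}g$.

Define $\Psi(t)=\int_0^tr\sigma'(r)\,dr=t\sigma(t)-\ell(t)+\log2$. Differentiation and (6) give, for $i=1,2$,
$$H_{12}=[\eta_2F']_{\partial W},\quad H_{i3}=-\int_W\eta_i\,d\sigma(z),\quad g_i=\int_W\eta_i\,d\Psi(z),\quad g_3=-\int_Wz\sigma'(z).$$
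The bracket sums right-end minus left-end values over the three windows. We show that the off-diagonal entries of $H$ are negative and the entries of $g$ positive.

**The entry $H_{12}$.** Lemma 2 gives $\rho_{-5}>0.45$, $\rho_{-3}>\frac12>\rho_2$, $\rho_{-2}>0.31$ and $\rho_3<\frac14$. The endpoint $5$ contributes negatively. The table therefore yields
$$-\frac{H_{12}}\delta\ge\tfrac{23}4(0.45)P'(-5)+\tfrac{15}8|P'(-3)|+\tfrac{11}4(0.31)|P'(-2)|-\tfrac58P'(2)-\tfrac9{16}P'(3)\ge0.77-1.54\tau>0.$$

**The entries $H_{13}$ and $H_{23}$.** Across $O_+$, $\sigma(z)$ increases by more than $\sigma(5.7)-\sigma(2)>0.115$. Its net change across $I$ is positive. Its net change across $O_-$ is at least $-\tau\delta/4>-0.05$. Hence $H_{13}<0$.

For $-H_{23}$, the contribution of $O_+$ exceeds $\frac94(0.115)>0.25$. That of $I$ is
$$\tfrac54\sigma(m)+\tfrac{11}4\sigma(n)-\int_I\sigma(z)\ge0,$$
because convexity gives $z\le n$ on $[-2,\frac32]$. That of $O_-$ is
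$$\tfrac{23}4\sigma(z_{-5})-\tfrac{15}4\sigma(m)-\int_{O_-}\sigma(z)\ge-\frac\delta4\int_{O_-}P>-0.12.$$
Hence $H_{23}<0$.

**The entries $g_1$ and $g_2$.** The function $\Psi$ is even and increases with $|t|$. It satisfies $0\le\Psi(t)\le t^2/8$ and $|\Psi'|<0.224$. Across $O_+$, $\Psi(z)$ increases by more than $\Psi(5.7)-\Psi(2)>0.34$. On $O_-$ we have $|z|\le\frac12$, so $\Psi(z)\le\frac1{32}$. Also $\Psi(n)\le0.08$. Thus $g_1>0.34-0.08-\frac1{32}>0$.

For $g_2$, the contribution of $O_+$ exceeds $\frac94(0.34)=0.765$. That of $O_-$ is at least $-\frac{23}4\cdot\frac1{32}>-0.18$. By (9), $\int_I(-1-P)_+\le\frac{43}{12}$. The contribution of $I$ is therefore
$$\tfrac54\Psi(m)+\tfrac{11}4\Psi(n)-\int_I\Psi(z)\ge-\tfrac54\Psi(n)-0.224\,\delta\cdot\tfrac{43}{12}>-0.51.$$
Hence $g_2>0$.

**The entry $g_3$.** Since $z'\ge1.6$ on $O_+$ and $m<0$,
$$\int_{O_+}z\sigma'(z)\le\frac{\log2-\Psi(1.1)}{1.6}<0.36,\qquad\int_{O_-}z\sigma'(z)\le\frac\delta4\int_{O_-}P<0.12.$$
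On $I$ we have $-1.56<z<0$. Moreover $z<-0.5$ on $[-2,\frac32]$. On $[-1,1]$ we have $P\le-2+\frac27\tau$, so $z<-0.79$. The function $t\sigma'(t)$ exceeds $0.117$ on $[0.5,1.56]$ and exceeds $0.169$ on $[0.79,1.56]$. Consequently
$$\int_Iz\sigma'(z)<-2(0.169)-1.5(0.117)<-0.51,$$
and $g_3>0$.

**Conclusion.** A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. This classical fact follows from the Neumann series for $H=c\,\mathrm{Id}-B$ with $c$ large. Hence $\dot v_1,\dot v_2<0$. Along the branch,
$$\frac d{dt}(z_{-3}-z_2)=-\delta\dot v_1\big(P'(2)+|P'(-3)|\big)-\tfrac54\delta\dot v_2\big(P'(2)-3|P'(-3)|\big).$$
The last parenthesis equals $(35-70\tau)/84>0$. The derivative is positive, which proves Proposition 2. □

## D FROM THE CUBIC TO THE GLOBAL SINE MINIMIZER

All laws in this appendix are symmetric, so we may restrict minimizers to $w>0$.

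We use a localization similar to the source's Lemma 3. Suppose $u(x)\ge u(x')$ for some $x\in O_-$ and $x'\in I$. With $d=w(x'-x)/2\ge w/2$ and $c=w(x+x')/2+\beta$, this reads
$$a\cos c\,\sin d\ge d.$$
As $\varepsilon\to0$, it forces $d=O(\sqrt\varepsilon)$ and then $c=O(\sqrt\varepsilon)$ modulo $2\pi$. Thus $(p,q)$ lies in a fixed compact set $K$.

**Lemma 3 (No distant competitor).** *Let $z$ be a critical point of the cubic problem for $(\mu_0,A)$, with $p>0$ and $G_W(z)\ge0$. Suppose $\varepsilon_j\to0^+$, $\mu_j\to\mu_0$ and $A_j\to A$. For large $j$, the sine problem has exactly one minimizer with $w>0$. It is nondegenerate, and its rescaled parameters converge to those of $z$.*

*Proof.* Let $\zeta_j$ be the output function of any such minimizer. Comparison with the parameters of $z$ shows that the limit superior of its loss is at most $\mathcal L(z)$. Since $s_j\to\infty$, Lemma 1 bounds $w_j$. By (1),
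$$\zeta_j(x)-\zeta_j(x')\le s_jD_j\longrightarrow4\sqrt2A/3\qquad(x<x').\tag{15}$$
Each $\zeta_j$ solves $\zeta''''+w_j^2\zeta''=0$. Let $R_j$ be the norm of its four initial values at $0$.

Suppose $R_j\to\infty$ along a subsequence. A further subsequence of $\zeta_j/R_j$ converges locally uniformly to a nonzero analytic function $\zeta$. By (15), $\zeta$ is nondecreasing. Bounded loss and weak convergence give $y\zeta\ge0$ on $W$. Then $\zeta=0$ on $[-5,2]$, a contradiction.

Thus $R_j$ is bounded, and along a subsequence $\zeta_j\to\zeta$ locally uniformly. The bound
$$s_ja_jw_j^3\le|\zeta_j'''(0)|+w_j|\zeta_j''(0)|$$
gives $w_j\to0$. Hence $\zeta$ is a polynomial of degree at most three. It satisfies (5) by (15), and $\mathcal L(\zeta)\le\mathcal L(z)$. Proposition 1 gives $\zeta=z$.

Since $z(-3)>z(0)$, the rescaled parameters eventually lie in $K$. They must converge to those of $z$. Near that point the losses converge in $C^2$ to a function with positive definite Hessian. They are therefore strictly convex on a fixed neighborhood, which proves uniqueness and nondegeneracy. □

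*Proof of Theorem 3.* Call a scale *negative* or *positive* if all its minimizers have a gap of that strict sign. Call it an *upward crossing* if its minimizer with $w>0$ is unique and nondegenerate, with $G=0$ and $dG/ds>0$. We claim that, for small $\varepsilon$ and $\mu$ near $\mu_0$, every scale is of one of these types, and all sufficiently small scales are negative.

Otherwise there are counterexamples with $\varepsilon_j\to0$ and $\mu_j\to\mu_0$, each having a minimizer with $G\ge0$. These minimizers lie in $K$. Pass to a subsequence with $A_j\to A\in[0,\infty]$. A failure of the small-scale claim allows us to take $A=0$. We compare with the parameters $(p,q)=(k,\sqrt2)$, for which
$$h(\sqrt2+kx)=\text{const}+\frac{k^2x^2}{\sqrt2}+\frac{k^3x^3}6.\tag{16}$$
Under $\mu_0$ this feature has mean gap $15k^2/\sqrt2$. For small $k>0$ it is placed and has variance $O(k^4)$.

**Case $A=0$.** On bounded sets of $(p,q)$, the loss is $\log2-A_jM/4+O(A_j^2)$, where $M$ is the mean gap of the rescaled feature. This mean gap is bounded on $K$. A large fixed $k$ in (16) gives a lower loss, which is impossible.

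**Case $A=\infty$.** A small fixed $k$ in (16) gives loss at most $e^{-cA_j}$ for some $c>0$. Every minimizer therefore classifies some point of $O_-$ and some point of $I$ correctly, so it lies in $K$. Suppose a limit of the rescaled features had $G_W\le0$. There would be fixed subintervals $U\subset O$ and $U'\subset I$ on which the outer values eventually exceed the inner values by less than $c$. Their masses are bounded below by weak convergence. As in Appendix A, the loss would be at least $c'\ell(-cA_j/2)$, a contradiction. These scales are thus eventually positive.

**Case $0<A<\infty$.** A subsequence converges to a minimizer $z$ of the cubic problem. Its loss is below $\log2$ by (2) and (16), so $p>0$. The supports of $\mu_j$ become dense in $W$, so $G_W(z)\ge0$. Lemma 3 gives uniqueness and nondegeneracy for large $j$. If the gap is positive, so is the scale.

If the gap vanishes along a subsequence, then $G_W(z)=0$ and Proposition 2 applies. The supports contain $-3$ and $2$, so $G=u(-3)-u(2)$ near these minimizers. The derivative of the rescaled gap along the critical branch converges to its positive cubic value. These scales are eventually upward crossings. This proves the claim.

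By Lemma 1, the negative and positive scales form open sets. Each upward crossing has negative scales immediately to its left and positive scales immediately to its right. Small scales are negative, and large scales are positive by Theorem 1. A crossing therefore exists. Crossings form a closed discrete set, so a second one would give two consecutive crossings. The interval between them would be a disjoint union of two nonempty open sets, which is impossible. This proves uniqueness. The implicit function theorem gives analyticity near $s_c$.

For $\mu_0$, the three cases show that $s_c\varepsilon^{3/2}$ has a limit point $A^*\in(0,\infty)$ carrying a zero-gap cubic minimizer. Its critical branch is analytic in $(\varepsilon,A)$. By Proposition 2, the gap on this branch vanishes at $A^*+O(\varepsilon)$. Lemma 3 makes that point a global minimizer for all small $\varepsilon$, so it is the unique crossing. □

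## E SAMPLES WITH MANY SWITCHES

*Proof of Theorem 4.* Let $\theta(k,k')$ be the feature with $w>0$ that has a local maximum at $-k$ and its next local minimum at $k'$. Its input weight is $2\gamma/(k+k')$.

**A transversal boundary point.** For $k\in[3,5]$ and $k'=0$, we have $w=2\gamma/k<\pi/3$ and
$$u(x)-u(0)=(wx-\sin wx)+\tan\gamma\,(1-\cos wx).$$
This function increases on $[-5,-k]$, decreases on $[-k,0]$ and increases on $[0,2]$. Also $u(x)>u(-x)$ for $x>0$. At these parameters and nearby ones, the window extrema are therefore attained at endpoints, and
$$G_W=\min(G_3,G_5),\qquad G_i=u(-i)-u(2).$$
At $k=3$, we have $G_5=-2f(7\gamma/3)<0$, because $f(7\gamma/3)>f(2\gamma)=2\gamma-2\sin\gamma>0$. At $k=5$, using $\tan\gamma\sin\gamma\ge\gamma^2$,
$$G_5>G_3\ge2\tan\gamma\sin\gamma\sin\tfrac\gamma5-\tfrac{35}6w^3\ge(0.39-0.38)\gamma^3>0.$$
Hence $G_W(\theta(k_0,0))=0$ for some $k_0\in(3,5)$.

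We have $\partial_kG_5=(5u'(-5)+2u'(2))/k>0$. Moreover,
$$\frac{G_3}{w^2}=2\tan\gamma\,\frac{\sin(5w/2)\sin(w/2)}{w^2}-\frac{2w-\sin2w}{w^2}-\frac{3w-\sin3w}{w^2}$$
has negative derivative for $0<w<\pi/3$. Indeed, on $(0,\pi)$ the derivative of $\sin t/t$ is negative and that of $(t-\sin t)/t^2$ is positive. Thus $\partial_kG_3>0$ wherever $G_3=0$. It follows that
$$G_W(\theta(k_0+d,k'))\ \text{ has the sign of }d\ \text{ when }d\to0\text{ and }k'=o(d).\tag{17}$$

**Alternating gap maximizers.** For small $r>0$, put $x_i=k_0+r(-2)^i$ for $0\le i\le N$. For $1\le j\le N$, let $G^{(j)}$ be the gap on
$$Z_j=\{0,\pm x_0,\dots,\pm x_j\}.$$
At $r=0$, equation (1) shows that its only maximizer with $w>0$ is $\theta(k_0,0)$. Maximizers satisfy $|w|\le2a$, so those with $w>0$ converge to this point as $r\to0$. Near it the points $+x_i$ are inactive. Taylor expansion at the two turning points gives
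$$D-G^{(j)}(\theta(k_0+d,k'))=(c+o(1))\Big[\max_{i\le j}\big(d-r(-2)^i\big)^2+k'^2\Big]$$
for a constant $c>0$. The bracket equals
$$\Big(\big|d-\tfrac14r(-2)^j\big|+\tfrac34r2^j\Big)^2+k'^2.$$
Every maximizer therefore has $d=\frac14r(-2)^j+o(r)$ and $k'=o(r)$.

Let $U_j$ be the open set of features for which both $G_W$ and the gap on the six endpoints have strict sign $(-1)^j$. By (17) and reflection, for small $r$ all maximizers of $G^{(j)}$ lie in $U_j$, for every $j\le N$. Fix such an $r$ with $|x_0-x_1|<\pi/a$. These properties survive small perturbations, so we may take each $x_i$ to be a ratio of odd integers.

**Choosing the multiplicities.** Start with a symmetric data law $\mu_1$ with support $Z_1$ and rational masses. By part 3 of Theorem 1, all its minimizers at some scale $s_1$ lie in $U_1$.

Suppose $\mu_j$ has support $Z_j$ and its minimizers at $s_i$ lie in $U_i$ for all $i\le j$. Mix in the symmetric data law on $\{0,\pm x_{j+1}\}$ with a small rational weight. By Lemma 1, the earlier inclusions persist. Theorem 1 then supplies $s_{j+1}>s_j$ at which all minimizers lie in $U_{j+1}$.

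After stage $N$, mix in a symmetric data law with rational masses on the six endpoints in the same way. The resulting law is that of a finite balanced symmetric sample. Its gap lies between $G_W$ and the endpoint gap. This proves part 2.

**The original hypotheses.** Symmetry gives $M\le2a$. Let $q$ be a common odd denominator of the $x_i$. Equality holds at $(w,\beta)=(\pi q,\pi/2)$, an alias of the kind observed in the source's Appendix A.2. At any maximizer, $\sin(wx+\beta)$ equals $1$ at $0$ and $-1$ at $x_0$ and $x_1$. Therefore
$$|w|\ge\frac{2\pi}{|x_0-x_1|}>2a,$$
and $G<0$ on $\mathcal S$ by Lemma 1. That lemma also gives an attained positive maximal gap, and Theorem 1 gives compactness at both ends of the path. This proves part 1. □
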